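# Stochastic approximation of hybrid systems: how far ahead a solution may look

Claude

*Autonomous unpublished manuscript*

**Abstract**

Solutions to the stochastic approximation of a hybrid system are required to be causal: the decision to jump may not depend on noise that has yet to be used. This paper determines what happens when a solution may see a prescribed number of future noise samples. The noise is independent and identically distributed, and the step sizes are square summable but not summable.

For a class of simulators that are affine in the noise and satisfy a Lyapunov condition, and for solutions with boundedly many jumps per time window, almost sure boundedness is guaranteed throughout the class if and only if a series of expected scan statistics converges. The criterion is exact for every centered noise law with finite nonzero variance and every amount of foresight.

Suppose further that jumps obey an average dwell-time constraint and that the step sizes vary by a bounded factor over each unit of time. Then a fixed amount of foresight is harmless for all such step sizes exactly when the noise is bounded. For simulators with gradient-type damping and noise with a finite fourth moment, unlimited foresight is harmless exactly when $\sum h_k^{5/3}<\infty$.

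In contrast, convergence of bounded sample paths to the chain-recurrent part of the global attractor needs no causality, provided the simulated flow map is outer semicontinuous, has a square-integrable envelope, and has the right mean.

*Keywords:* hybrid systems, stochastic approximation, causality, Lyapunov techniques, scan statistics, prophet inequalities.

## 1. Introduction

This paper examines the causality requirement in the stochastic approximation of hybrid systems. Stochastic approximation began with Robbins and Monro [4]. Its almost sure theory rests on supermartingale arguments [5] and on comparison with a differential equation [6] or inclusion [7]. Teel, Sanfelice, and Goebel [1] carried this theory over to the hybrid inclusion

$$x\in C\quad \dot x\in F(x),\qquad\qquad x\in D\quad x^+\in G(x),\tag{1}$$

simulated with step sizes $h_k$ and noise $y_k$ by

$$x\in C\quad x^+-x\in h^+\widehat F(x,y^+,h^+),\qquad\qquad x\in D\quad x^+\in G(x).\tag{2}$$

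They proved that a Lyapunov condition and square summable step sizes give almost sure boundedness, and that bounded solutions converge to the chain-recurrent part of the global attractor. Goebel and Teel [2] have since relaxed the assumptions and shown that limit sets are internally chain transitive. Two time scales are treated in [3].

In [1] and [2], the noise is controlled through conditional expectations, so solutions must be adapted. For a differential equation this is automatic. For (2) it restricts the user, who decides when and where to jump, and Algorithm 1 of [1] accordingly demands that this decision be adapted. Simple rules violate the demand. A rule that computes a tentative step, and jumps first if the step is unsatisfactory, looks one sample ahead. A rule that inspects a buffer of prefetched data looks further.

Causality is known to matter for stochastic difference inclusions [8], but we know of no quantitative account of its role in stochastic approximation. We therefore ask: *how many future samples may a solution see before the conclusions of [1] fail?* For independent, identically distributed (iid) noise, the answers are as follows.

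(i) Consider simulators satisfying Assumption 3.1, a Lyapunov condition suited to noise that enters affinely with a Lipschitz coefficient. Allow boundedly many jumps in each of a sequence of time windows. Let $R_m$ be the largest weighted noise sum that can be seen at once in the $m$-th window. Boundedness is guaranteed for the whole class if and only if $\sum_m\mathbb E R_m<\infty$ (Theorems 3.4 and 3.5).

(ii) Under an average dwell-time constraint and for regular step sizes, the criterion becomes explicit (Corollary 4.3). For example, let $h_k=k^{-b}$ with $b\in(1/2,1]$, let the foresight be about $k^\lambda$ samples, and let the noise have all moments. The criterion is then $b>\min\{(2+\lambda)/4,\,2/3\}$. A noise tail of index $p>2$ adds the condition $b>p/(2p-1)$, even if only one sample is seen.

(iii) Damping of the kind present in stochastic gradient descent limits what foresight can do. In the setting of (ii), with a finite fourth moment, the exact condition for unlimited foresight is $\sum h_k^{5/3}<\infty$ (Theorems 5.1 and 5.2).

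(iv) Suppose (1) has a global attractor and $\widehat F$ is outer semicontinuous, with a square-integrable envelope and the right mean. Then, outside one null set, every bounded complete sample path converges to the chain-recurrent part of the attractor, however its choices were made (Theorem 6.4).

The necessity statements concern a class of simulators. They do not say that each member of the class fails.

Several ideas are borrowed. Replacing a coefficient by a delayed copy is familiar from analyses with dependent noise, such as [9]. The converse in (i) uses a prophet inequality [10], with a balanced threshold in the spirit of [11]. The orders of the scan statistics reflect the law of Erdős and Rényi [12], and the exponent in (iii) comes from the balance that sets the rate of Lipschitz regression [13]. The proof of (iv) uses a covering argument going back to Wald [14], as in the enlarged uniform law for set-valued mappings of [15]. The corresponding law without enlargement is false [16].

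Section 2 introduces solutions with foresight. Sections 3–5 treat boundedness, and Section 6 treats convergence. The converse results are proved in Section 7.

*Notation:* $\mathbb B$ is the closed Euclidean unit ball. An interval of indices is a finite set $J$ of consecutive integers, with $|J|$ elements. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on the fixed data.

## 2. Solutions with foresight

The system (1) on $\mathbb R^n$ satisfies the hybrid basic conditions: $C$ and $D$ are closed, $F$ and $G$ are outer semicontinuous and locally bounded, $F$ has nonempty convex values on $C$, and $G$ has nonempty values on $D$. The following is also assumed throughout.

**Assumption 2.1.** *The step sizes are deterministic and positive, with $\sum h_k=\infty$ and $\sum h_k^2<\infty$. The noise $y_1,y_2,\dots$ is iid in $\mathbb R^d$, on a complete probability space, with natural filtration $\{\mathcal F_k\}$.*

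Put $t_k:=h_1+\dots+h_k$ and $\bar h:=\max_k h_k$. Inside an expectation, $y$ is a copy of $y_1$. If $\mathbb E g(y)^2<\infty$, then

$$\sum_k h_k\big(g(y_k)-\mathbb E g(y)\big)\quad\text{and}\quad\sum_k h_k^2\,g(y_k)^2\quad\text{converge almost surely.}\tag{3}$$

A hybrid discrete time domain is a set $E$ of pairs $(k,j)$ obtained by starting at $(0,0)$ and repeatedly increasing one coordinate by one. A function $x:E\to\mathbb R^n$ is a *sample path* for the outcome $\omega$ if:

1. $(k,j),(k+1,j)\in E$ implies $x(k,j)\in C$ and $x(k+1,j)-x(k,j)\in h_{k+1}\widehat F(x(k,j),y_{k+1}(\omega),h_{k+1})$;
2. $(k,j),(k,j+1)\in E$ implies $x(k,j)\in D$ and $x(k,j+1)\in G(x(k,j))$.

It is *complete* if $E$ is unbounded, and *complete in the $t$ direction* if $k$ is unbounded on $E$. We write $x_k^-$ and $x_k$ for the first and last values of $x(k,\cdot)$. A flow step thus leads from $x_k$ to $x_{k+1}^-$.

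To count jumps, fix integers $0=k_0<k_1<\cdots$ with $\sup_m(t_{k_{m+1}}-t_{k_m})<\infty$. The intervals $I_m:=\{k_m,\dots,k_{m+1}-1\}$ are the *windows*. A sample path has *sparse jumps* if the number of its jumps at indices $k\in I_m$ is bounded in $m$.

The *unit windows* are those for which $k_{m+1}$ is the least $k$ with $t_k\ge t_{k_m}+1$. For these, an average dwell-time constraint, as in [1, Example 2.5], implies sparse jumps. Shorter windows model faster switching.

**Definition 2.2.** Let $\ell_0,\ell_1,\dots$ be positive integers. A *solution with foresight* $\{\ell_m\}$ is a mapping $\omega\mapsto x(\omega)$ whose values are almost surely sample paths complete in the $t$ direction, and such that the graph of $x(k,\cdot)$ is $\mathcal F_{k+\ell_m}$-measurable for every $m$ and $k\in I_m$.

With $0$ in place of $\ell_m$, these are the adapted solutions of [1] that are complete in the $t$ direction. A solution is said to have sparse jumps if almost all of its sample paths do.

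## 3. Almost sure boundedness of solutions with foresight

Under the assumptions of [1] alone, one sample of foresight can destroy boundedness for any step sizes (Remark 7.2). The next assumption adds the structure that rules this out.

**Assumption 3.1.** *The noise satisfies $\mathbb Ey=0$ and $0<\mathbb E|y|^2<\infty$. There are a function $V:C\cup D\to[1,\infty)$ with bounded sublevel sets, a Borel function $a:C\cup D\to\mathbb R^d$, and constants $c\ge1$, $\kappa\ge0$ such that, with $\Gamma(y):=c(1+|y|)$:*

1. *$|a|\le c$, and $V(g)\le V(x)$ for all $x\in D$ and $g\in G(x)\cap(C\cup D)$;*
2. *for all $x\in C$, $y\in\mathbb R^d$, $h\in(0,\bar h]$, and $x^+\in(x+h\widehat F(x,y,h))\cap(C\cup D)$,*

$$V(x^+)\le V(x)\big(1+h\,a(x)\cdot y-\kappa h|a(x)|^2+h^2\Gamma(y)^2\big),\tag{4a}$$

$$|a(x^+)-a(x)|\le h\Gamma(y).\tag{4b}$$

The simulator is *damped* if this holds with $\kappa>0$. The assumption follows from conditions close to [1, Assumption 6.1].

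**Lemma 3.2.** *Let the noise be centered with finite nonzero variance. Let $V:\mathbb R^n\to[1,\infty)$ have a Lipschitz gradient, have bounded sublevel sets in $C\cup D$, and not increase at jumps. Let $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$ be Lipschitz with $|\sigma|^2\lesssim V$. Suppose there are $c_0,\kappa\ge0$ such that, for $x\in C$ and $f\in F(x)$,*

$$\widehat F(x,y,h)\subset F(x)+\sigma(x)y+c_0h(1+|y|)\sqrt{V(x)}\,\mathbb B,$$

$$|f|^2\lesssim V(x),\qquad \nabla V(x)\cdot f\le-\kappa\,|\sigma(x)^T\nabla V(x)|^2/V(x).$$

*Then Assumption 3.1 holds with $a=\sigma^T\nabla V/V$.*

**Proof.** A nonnegative function with a Lipschitz gradient satisfies $|\nabla V|^2\lesssim V$. Hence $\sqrt V$ is Lipschitz, $a$ is bounded, and the local Lipschitz constant of $a$ is $\lesssim V^{-1/2}$. Also $|x^+-x|\lesssim h(1+|y|)\sqrt{V(x)}$, so Taylor's inequality gives (4a).

If $h(1+|y|)$ is below a small constant, then $V\ge V(x)/4$ on the segment from $x$ to $x^+$, and (4b) follows. Otherwise (4b) follows from the boundedness of $a$, after enlarging $c$. □

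If the state includes a mode from a finite set that flows do not change, the same proof applies when $V$ and $\sigma$ are given separately in each mode.

**Example 3.3 (Hybrid stochastic gradient descent).** The algorithm of [1, Example 6.5] takes stochastic gradient steps for $f_q=\frac1N\sum_{i=1}^Nf_{i,q}$, with $N\ge2$. At jumps, which obey an average dwell-time constraint, it replaces $q$ by a minimizer of $q\mapsto f_q(z)$. Each $f_q$ is radially unbounded, and $|\nabla f_{i,q}|^2\lesssim V:=f_q+\text{const}$.

Suppose also that each $\nabla f_{i,q}$ is Lipschitz. Encode the sampled index $i$ as $y=e_i-\frac1N(1,\dots,1)$, and let the columns of $\sigma$ be $-\nabla f_{i,q}$. Since $\nabla V\cdot f=-|\nabla f_q|^2$ and $|\sigma^T\nabla V|^2\lesssim V|\nabla f_q|^2$, this simulator is damped and has bounded noise.

For intervals of indices $J$ and $I$, define

$$S_J:=\sum_{k\in J}h_{k+1}y_{k+1},\qquad X_I:=\max_{J\subset I}|S_J|,\qquad R_m:=\max_{J\subset I_m,\ |J|\le\ell_m}|S_J|.$$

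The variable $R_m$ is the *scan statistic* of the $m$-th window. Doob's inequality gives

$$\mathbb EX_I^2\le16\,\mathbb E|y|^2\sum_{k\in I}h_{k+1}^2.\tag{5}$$

If $J$ has first index $s$, summation by parts gives, for arbitrary vectors $u_k$,

$$\Big|\sum_{k\in J}h_{k+1}u_k\cdot y_{k+1}\Big|\le\Big(|u_s|+\sum_{k,k+1\in J}|u_{k+1}-u_k|\Big)X_J.\tag{6}$$

Finally, along a sample path put $a_k:=a(x_k)$ and $\Gamma_k:=\Gamma(y_k)$. Then (4a) gives

$$\log V(x_{k+1}^-)\le\log V(x_k)+h_{k+1}\big(a_k\cdot y_{k+1}-\kappa|a_k|^2\big)+h_{k+1}^2\Gamma_{k+1}^2.\tag{7}$$

**Theorem 3.4.** *If Assumption 3.1 holds and*

$$\sum_{m=0}^\infty\mathbb ER_m<\infty,\tag{8}$$

*then every solution with foresight $\{\ell_m\}$ and sparse jumps is bounded almost surely.*

**Proof.** Jumps do not increase $V$. By (3) and (7), it therefore suffices to show that the partial sums of $\sum_kh_{k+1}a_k\cdot y_{k+1}$ are almost surely bounded.

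Cut each $I_m$ into consecutive blocks of $\ell_m$ indices, the last possibly shorter. For $k$ in the first block put $\hat a_k:=0$. For $k$ in a later block with first index $s$, put $\hat a_k:=a_{s-\ell_m}$. By Definition 2.2, $\hat a_k$ is $\mathcal F_s$-measurable, hence $\mathcal F_k$-measurable. So $\sum_kh_{k+1}\hat a_k\cdot y_{k+1}$ is a martingale bounded in $L^2$, and it converges almost surely.

If the path has at most $\nu$ jumps per window, then by (4b)

$$W_m:=\sum_{k,k+1\in I_m}|a_{k+1}-a_k|\le\sum_{k\in I_m}h_{k+1}\Gamma_{k+1}+2c\nu.$$

The windows have bounded duration, so (3) gives $\sup_mW_m<\infty$ almost surely.

Apply (6) on each block with $u_k=a_k-\hat a_k$. Every block $B\subset I_m$ has $X_B\le R_m$, and the factors in parentheses in (6) add up over the blocks to at most $c+2W_m$. Hence, for every initial segment $J$ of $I_m$,

$$\Big|\sum_{k\in J}h_{k+1}(a_k-\hat a_k)\cdot y_{k+1}\Big|\le(c+2W_m)R_m.$$

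By (8), these bounds are almost surely summable in $m$. □

The statistic $R_m$ is an optimum computed with knowledge of the whole window, while a solution sees only $\ell_m$ samples at a time. Nevertheless, (8) cannot be weakened.

**Theorem 3.5.** *Let the noise be centered with finite nonzero variance, and suppose (8) fails. Then there is a simulator satisfying Assumption 3.1, all of whose adapted solutions complete in the $t$ direction are almost surely bounded, with the following property. For every $\gamma>0$, some solution with foresight $\{\ell_m\}$, a deterministic initial condition, and at most three jumps per window is unbounded with probability at least $1-\gamma$.*

*For unit windows, the hybrid system can be chosen to enforce an average dwell-time constraint and to have a compact global attractor.*

The proof is in Section 7.

Call the step sizes, noise law, windows, and foresight *safe* if the conclusion of Theorem 3.4 holds for every simulator satisfying Assumption 3.1. Call them *safe under damping* if it holds for every damped simulator. The two theorems say that **safety is equivalent to (8)**.

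## 4. Explicit conditions on the step sizes

In this section, the noise is centered with finite nonzero variance. Let $\eta_m:=\max_{k\in I_m}h_{k+1}$. The step sizes are *regular* if, for some $\rho\geq1$, $h_{k+1}\ge\eta_m/\rho$ for all $m$ and $k\in I_m$. With unit windows, regularity gives

$$|I_m|\asymp1/\eta_m,\qquad\sum_{k\in I_m}h_{k+1}^{1+\alpha}\asymp\eta_m^\alpha\quad\text{for each fixed }\alpha>0.\tag{9}$$

The steps $h_k=k^{-b}$, $b\in(1/2,1]$, are regular for unit windows. Define

$$\mu(L,M):=\mathbb E\max_{0\le j<M}|y_{jL+1}+\dots+y_{jL+L}|.$$

We use three standard facts about the expectation of a seminorm of independent centered vectors [17, Chapters 2, 4, 6]:

- attaching independent random signs to the vectors changes it by at most a factor of two;
- for symmetric vectors, multiplication by scalars in $[-1,1]$ does not increase it;
- for symmetric vectors, the expected maximum over partial sums is at most twice the expectation for the full sum (Lévy's inequality).

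**Proposition 4.1.** *For regular step sizes, $\mathbb ER_m\asymp\eta_m\,\mu(L_m,M_m)$, where $L_m:=\min\{\ell_m,|I_m|\}$ and $M_m:=\lfloor|I_m|/L_m\rfloor$.*

**Proof.** Both sides are expectations of seminorms. By the first two facts, we may assume that $y$ is symmetric and that all steps in the window equal one. The lower bound is then immediate.

For the upper bound, cover the window by $2M_m$ consecutive blocks of length $L_m$. An interval of length at most $L_m$ meets at most two blocks. So $R_m$ is at most four times the largest norm of a sum over an initial segment of a block. Lévy's inequality in $(\mathbb R^d)^{2M_m}$, with the maximum norm, gives $\mathbb ER_m\le8\mu(L_m,2M_m)\le16\mu(L_m,M_m)$. □

**Lemma 4.2.** *The following hold uniformly in $L,M\ge1$.*

*(a) $\mu(L,M)\gtrsim\min\{L,\sqrt{L\log(eM)}\}+\mathbb E\max_{i\le LM}|y_i|$.*

*(b) For bounded noise, $\mu(L,M)\asymp\min\{L,\sqrt{L\log(eM)}\}$. For Gaussian noise, $\mu(L,M)\asymp\sqrt{L\log(eM)}$.*

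*(c) If $\mathbb E|y|^p<\infty$ with $p\ge2$, then $\mu(L,M)\lesssim\sqrt{L\log(eM)}+(LM)^{1/p}$.*

**Proof.** For (a), attach random signs. Conditioning on the $y_i$ and using Jensen's inequality gives the second term.

For the first term, keep one coordinate with nonzero variance. Jensen's inequality, applied to the magnitudes, reduces the claim to the case in which the $y_i$ are random signs. By the Paley–Zygmund inequality, a sum of $r$ signs is at least $\sqrt r/2$ with probability at least $p_0:=3/32$. Let

$$u:=\min\{L,\ 1+\lfloor\log M/\log(1/p_0)\rfloor\}.$$

In each block keep $u$ groups of $\lfloor L/u\rfloor$ signs and discard the rest, which does not increase $\mu$. All groups of a given block are large with probability at least $p_0^u\ge p_0/M$. So with probability at least $1-e^{-p_0}$, some block has sum $\gtrsim\sqrt{Lu}$. This proves (a).

Part (b) follows from (a), Hoeffding's inequality, and the standard estimate for Gaussian maxima. For (c), the Fuk–Nagaev inequality [18], applied to each coordinate, gives

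$$\mathbb P(|y_1+\dots+y_L|>t)\lesssim Lt^{-p}+e^{-c_1t^2/L}$$

for some $c_1>0$. Take a union bound over the $M$ blocks and integrate in $t$. □

**Corollary 4.3.** *Take unit windows and regular step sizes. In the sums below, which run over all steps, $h$ is the step size and $\ell:=\min\{\ell_m,1/h\}$, where $m$ is the window of that step.*

| Case | Safe if and only if |
|---|---|
| bounded noise | $\sum h^2\min\{\ell,\sqrt{\ell\log(e/(\ell h))}\}<\infty$ |
| Gaussian noise | $\sum h^2\sqrt{\ell\log(e/(\ell h))}<\infty$ |
| any noise, $\sup_m\ell_m<\infty$ | $\sum h^2\,\mathbb E\max_{i\le\lceil1/h\rceil}\lvert y_i\rvert<\infty$ |

**Proof.** Combine Theorems 3.4 and 3.5 with Proposition 4.1, Lemma 4.2, and (9). For the last row, also use $\mu(L,M)\le L\,\mathbb E\max_{i\le LM}|y_i|$. □

Thus, for regular step sizes and bounded noise, a fixed amount of foresight costs nothing.

This fails for every unbounded noise law. Pick integers $N_j\ge2^j$ with $\mathbb E\max_{i\le N_j}|y_i|\ge2^j$. For $j=1,2,\dots$, use $\lceil2^{-j}N_j\rceil$ consecutive unit windows with step size $1/N_j$. These steps are regular and square summable, but the series in the last row diverges. A single sample of foresight is then unsafe.

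**Corollary 4.4.** *Take unit windows, $h_k=k^{-b}$ with $b\in(1/2,1]$, and $\ell_m=\lceil(1+k_m)^\lambda\rceil$ with $\lambda\ge0$. If the noise has all moments, safety is equivalent to*

$$b>\min\{(2+\lambda)/4,\ 2/3\}.\tag{10}$$

*If $\mathbb P(|y|>u)\asymp u^{-p}$ for large $u$, with $p>2$, then safety is equivalent to (10) together with $b>p/(2p-1)$.*

**Proof.** By Proposition 4.1 and (9), the series (8) is comparable to $\sum_kk^{-2b}\mu(L,M)$, where $L\asymp k^{\min\{\lambda,b\}}$ and $LM\asymp k^b$. By Lemma 4.2(a), $\mu\gtrsim k^{\min\{\lambda,b\}/2}$, and in the second case also $\mu\gtrsim k^{b/p}$. Lemma 4.2(c) matches these lower bounds up to an arbitrarily small power of $k$. Finally, $2b-\min\{\lambda,b\}/2>1$ is (10), and $2b-b/p>1$ is $b>p/(2p-1)$. □

## 5. Boundedness under damping

Damping charges a solution for staying where the noise can raise $V$. This caps the benefit of foresight, and the next result needs no measurability of the sample paths.

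**Theorem 5.1.** *Take unit windows and regular step sizes. Suppose the simulator is damped, $\mathbb E|y|^4<\infty$, and $\sum_kh_k^{5/3}<\infty$. Then, on an event of probability one, every sample path that is complete in the $t$ direction and has sparse jumps is bounded.*

**Proof.** Finitely many windows do not affect boundedness, so fix a window $I_m$ with $\eta:=\eta_m\le1$. Cut it into blocks of $\lceil\eta^{-2/3}\rceil$ indices, the last possibly shorter. There are $\lesssim\eta^{-1/3}$ blocks. For an interval $J\subset I_m$, define

$$\Theta_J:=\sum_{k\in J}h_{k+1}\Gamma_{k+1},\qquad Q_J:=\min\Big\{c|S_J|,\ \frac{\rho|S_J|^2}{4\kappa\eta|J|}\Big\},$$

and put

$$Z_m:=\sum_{\text{blocks }B}(Q_B+2\Theta_BX_B),\qquad Q_m^*:=\max_{J\subset I_m}Q_J.$$

These variables depend only on the noise.

*Step 1: a bound along every path.* Take a path with at most $\nu$ jumps per window, and an initial segment of $I_m$. Cut the segment at the block boundaries and just before each index at which the path jumps. At most $2\nu+1$ of the resulting pieces are not whole blocks.

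On a piece $J\subset B$, let $a_J$ be a value of $a_k$ of least norm. By (4b), the variation of $a_k$ on $J$ is at most $\Theta_J$. Applying (6) to $a_k-a_J$ gives

$$\sum_{k\in J}h_{k+1}\big(a_k\cdot y_{k+1}-\kappa|a_k|^2\big)\le|a_J||S_J|-\frac{\kappa\eta|J|}{\rho}|a_J|^2+2\Theta_JX_B\le Q_J+2\Theta_JX_B.$$

The sum over the whole segment is therefore at most $Z_m+(2\nu+1)Q_m^*$.

*Step 2: the mean of $Z_m$.* For each block, $\mathbb EQ_B\lesssim\eta$. By the Cauchy–Schwarz inequality and (5),

$$\mathbb E\,\Theta_BX_B\lesssim\eta|B|\cdot\eta|B|^{1/2}\lesssim\eta.$$

Hence $\mathbb EZ_m\lesssim\eta^{2/3}$.

*Step 3: the mean of $Q_m^*$.* For $L\le2|I_m|$, cut $I_m$ into intervals of length $L$, the last possibly shorter. Let $\Xi_L$ be the largest value of $X_I$ over these intervals $I$. Doob's inequality and the fourth moment bound for independent sums give $\mathbb EX_I^4\lesssim\eta^4L^2$. There are $\lesssim1/(\eta L)$ intervals, so $\mathbb E\,\Xi_L^4\lesssim\eta^3L$. Every $J$ with $|J|\le L$ satisfies $|S_J|\le2\Xi_L$.

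Let $L_0:=\lceil\eta^{-1/3}\rceil$. If $|J|\le L_0$, then $Q_J\le2c\,\Xi_{L_0}$, whose mean is $\lesssim\eta^{2/3}$. If $L/2<|J|\le L$ with $L=2^jL_0$ and $j\ge1$, then $Q_J\lesssim\Xi_L^2/(\eta L)$, whose mean is $\lesssim(\eta/L)^{1/2}\le2^{-j/2}\eta^{2/3}$. Summing over $j$ gives $\mathbb EQ_m^*\lesssim\eta^{2/3}$.

By (9), $\sum_m\eta_m^{2/3}<\infty$. So $\sum_m(Z_m+Q_m^*)<\infty$ almost surely. On that event, intersected with the one from (3), Step 1 and (7) bound $V$ along every path under consideration. □

**Theorem 5.2.** *Take unit windows, regular step sizes, and centered noise with finite nonzero variance. Suppose*

$$\sum_m\eta_m\min\{\ell_m^{1/2},\ \eta_m^{-1/3}\}=\infty.\tag{11}$$

*Then there is a damped simulator, of a system with $D=\emptyset$ and a compact global attractor, with the following properties. Its adapted solutions complete in the $t$ direction are almost surely bounded. For every $\gamma>0$, some solution with foresight $\{\ell_m\}$ and a deterministic initial condition is unbounded with probability at least $1-\gamma$.*

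The proof is in Section 7. By (9), when $\ell_m\ge\eta_m^{-2/3}$, condition (11) says that $\sum h_k^{5/3}=\infty$. So the step-size condition of Theorem 5.1 is exact.

For intermediate foresight and general step sizes, our necessary and sufficient conditions under damping do not coincide. They do coincide for power laws.

**Corollary 5.3.** *In the setting of Corollary 4.4, with noise that has all moments, safety under damping is equivalent to $b>\min\{(2+\lambda)/4,\ 3/5\}$.*

**Proof.** If $b>(2+\lambda)/4$, use Corollary 4.4. If $b>3/5$, use Theorem 5.1. Otherwise $\sum_kk^{-2b}\min\{k^{\lambda/2},k^{b/3}\}=\infty$, which is (11). □

For instance, the exponent $b=0.6$ used in [1, Example 9.2] is safe, with or without damping, exactly when $\lambda<0.4$.

## 6. Asymptotic behavior of the sample paths

This section does not use Assumption 3.1 or any bound on the number of jumps. The first assumption collects Assumptions 2.2 and 8.4 of [1].

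**Assumption 6.1.** *The system (1) has a complete solution, and all its maximal solutions are complete. The reachable set from each ball $i\mathbb B$ is bounded, and the Omega-limit sets of these balls lie in a common bounded set.*

We use the following consequences, from [1, Proposition 8.6, Theorem 7.3, and (67)]. The system has a compact global attractor $\mathcal A$, with at most countably many Morse decompositions. Its chain-recurrent part $\mathcal R(\mathcal A)$ is the intersection, over these decompositions, of the union $\mathcal M$ of the Morse sets. For each $\mathcal M$ there are a smooth $U:\mathbb R^n\to\mathbb R_{\ge0}$, taking finitely many values on $\mathcal M$, and a continuous $w\ge0$, vanishing exactly on $\mathcal M$, such that

$$\nabla U(x)\cdot f\le-w(x)\quad(x\in C,\ f\in F(x)),\qquad U(g)\le U(x)-w(x)\quad(x\in D,\ g\in G(x)).\tag{12}$$

**Assumption 6.2.** *The mapping $\widehat F$ has a Borel graph. For each $y$, the mapping $(x,h)\mapsto\widehat F(x,y,h)$ is outer semicontinuous with nonempty values on $C\times[0,\bar h]$. Moreover:*

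1. *for each closed ball $K$ there is a Borel $\Gamma_K\ge1$ with $\mathbb E\Gamma_K(y)^2<\infty$ and $\widehat F(x,y,h)\subset\Gamma_K(y)\mathbb B$ for all $x\in K\cap C$ and $h\in[0,\bar h]$;*
2. *there are $0<\varepsilon\le1\le\Delta$ such that, for all $x\in C$ and $p\in\mathbb R^n$,*

$$\mathbb E\max_{f\in\widehat F(x,y,0)}p\cdot f\ \le\max_{f\in[\varepsilon,\Delta]F(x)}p\cdot f.$$

Item 2 is the mean condition (71a) of [1] at $h=0$. The suprema over $(x,h)$ used below are universally measurable in $y$, by the measurable projection theorem.

**Lemma 6.3.** *Let Assumptions 6.1 and 6.2 hold. Fix $\mathcal M$, $U$, $w$, and a closed ball $K$. Almost surely, for every $\gamma>0$ there is $k^*$ with the following property. If a sample path with values in $K$ goes from $x_k$ to $x_{k'}^-$ by flow steps only, with $k^*\le k<k'$ and $t_{k'}-t_k\le3$, then*

$$U(x_{k'}^-)\le U(x_k)-\varepsilon\sum_{i=k}^{k'-1}h_{i+1}w(x_i)+\gamma,\qquad|x_{k'}^--x_k|\le(t_{k'}-t_k)\,\mathbb E\Gamma_K+\gamma.$$

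**Proof.** It suffices to treat each rational $\gamma$. The second bound follows from (3). For the first, define

$$\psi(x,y,h):=\max_{f\in\widehat F(x,y,h)}\nabla U(x)\cdot f+\varepsilon w(x).$$

For $x\in K\cap C$, this function is upper semicontinuous in $(x,h)$ and satisfies $|\psi|\lesssim\Gamma_K(y)$. By (12) and Assumption 6.2, $\mathbb E\psi(x,y,0)\le0$.

As $r\downarrow0$, the supremum of $\psi(x',y,h)$ over $x'\in K\cap C$, $|x'-x|\le2r$, and $h\le r$ decreases to $\psi(x,y,0)$. By dominated convergence and compactness, $K\cap C$ is covered by finitely many balls, of radii $r_l$, whose corresponding suprema $\psi_l(y)$ satisfy $\mathbb E\psi_l\le\gamma/6$. Let $r:=\min_lr_l$ and $s:=r/(2\mathbb E\Gamma_K)$.

For large $k$, split $\{k,\dots,k'-1\}$ into at most $6/s+1$ intervals of duration at most $s$. By (3), on each of them the path stays within $r$ of its first state. Hence $\psi(x_i,y_{i+1},h_{i+1})\le\psi_l(y_{i+1})$ there, for a single $l$. Applying (3) to the finitely many functions $\psi_l$ gives

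$$\sum_{i=k}^{k'-1}h_{i+1}\psi(x_i,y_{i+1},h_{i+1})\le\gamma/2+o(1)\quad\text{as }k\to\infty,$$

uniformly over the paths. Taylor's formula for $U$ on $K$ adds a remainder $\lesssim\sum_{i>k}h_i^2\Gamma_K(y_i)^2$, which is also $o(1)$. □

**Theorem 6.4.** *Under Assumptions 6.1 and 6.2, there is an event of probability one on which every bounded, complete sample path of (2) converges to $\mathcal R(\mathcal A)$.*

**Proof.** Intersect the events of Lemma 6.3 over the countably many sets $\mathcal M$ and the balls $K=i\mathbb B$, $i\in\mathbb N$. Fix an outcome in this event, a complete sample path in such a ball $K$, and a set $\mathcal M$. It suffices to prove convergence to $\mathcal M$.

List the states of the path in order as $\xi_0,\xi_1,\dots$. Let $\delta_i$ be the step size if the transition from $\xi_i$ is a flow step, and $1$ if it is a jump. Then $\sum\delta_i=\infty$, and $\delta_i\le1$ for large $i$. Call $\delta_i+\dots+\delta_{i'-1}$ the length of the segment from $i$ to $i'$.

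A segment of length at most $3$ contains at most three jumps. Lemma 6.3 and (12) therefore give

$$U(\xi_{i'})\le U(\xi_i)-\varepsilon\sum_{l=i}^{i'-1}\delta_lw(\xi_l)+o(1)\quad\text{as }i\to\infty,\tag{13}$$

uniformly over such segments. This also holds for a path with finitely many flow steps, since its late segments consist of jumps only.

We claim that $U(\xi_i)$ converges. If not, there is an interval $[c_1,c_2]$, with $c_1<c_2$, that lies strictly between its lower and upper limits and contains no value of $U$ on $\mathcal M$. On $K\cap U^{-1}([c_1,c_2])$ we have $w\ge w_0$ for some $w_0>0$. There are arbitrarily late segments that start with $U\le c_1$, end with $U\ge c_2$, and have $U\in(c_1,c_2)$ in between.

If such a segment has length at most $3$, it contradicts (13). Otherwise, apply (13) to a final part of it with length in $[1,2]$. This gives $c_2\le c_2-\varepsilon w_0+o(1)$, again a contradiction. The claim follows, and so the sums in (13) tend to zero uniformly.

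Now suppose $w(\xi_i)\ge2w_1>0$ for infinitely many $i$. Choose $r>0$ such that $w\ge w_1$ within distance $r$ of these states, and $s\in(0,1)$ with $s\,\mathbb E\Gamma_K<r$. For such an $i$, take the shortest segment from $i$ with length at least $s$. All its transitions except possibly the last are flow steps. By Lemma 6.3, for large $i$ all its states except possibly the last are within $r$ of $\xi_i$. The sum in (13) is then at least $w_1s$, a contradiction.

Thus $w(\xi_i)\to0$, and the bounded path converges to $\mathcal M$. □

**Corollary 6.5.** *Let Assumptions 6.1 and 6.2 hold, together with the hypotheses of Theorem 3.4 or of Theorem 5.1. Then every solution with foresight $\{\ell_m\}$ and sparse jumps converges almost surely to $\mathcal R(\mathcal A)$.*

## 7. Proofs of the converse results

Each construction turns foresight into a drift that is not summable. The next lemma shows that such a drift overcomes a sufficiently weak restoring force.

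**Lemma 7.1.** *Let $e_1,e_2,\dots$ be real random variables, and cut the positive integers into consecutive intervals. Suppose the sums $Y_i$ of the $e_k$ over these intervals are independent, with*

$$\mathbb EY_i\ge0,\qquad\sum_i\mathbb EY_i=\infty,\qquad\sum_i\operatorname{Var}Y_i<\infty.$$

*Suppose also that the sums over initial segments of the intervals are almost surely bounded below, uniformly in $i$. Then there are a smooth odd function $\varphi$, with values in $(0,1]$ on $(0,\infty)$, and an almost surely finite random variable $Z$ such that*

$$z_0\ge Z,\quad z_{k+1}\ge z_k-h_{k+1}\varphi(z_k)+e_{k+1}\ \ \forall k\qquad\Longrightarrow\qquad z_k\to\infty.$$

**Proof.** Let $\beta_k$ be the sum of $\mathbb EY_i$ over the intervals contained in $\{1,\dots,k\}$, so that $\beta_k\uparrow\infty$. The series $\sum_i(Y_i-\mathbb EY_i)$ converges almost surely. Hence there is an almost surely finite $Z$ with $e_1+\dots+e_k\ge\beta_k+2-Z$ for all $k\ge0$.

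For each integer $l\ge1$, let $s_l<\infty$ be the sum of $h_{k+1}$ over those $k$ with $l-1\le\beta_k<l$. Choose $\varphi$ as in the statement with $\varphi\le2^{-l}/(1+s_l)$ on $[l,\infty)$ for every $l$.

We show by induction that $z_k\ge1+\beta_k$. If this holds at all indices $i<k$, then $\sum_{i<k}h_{i+1}\varphi(z_i)\le1$. Therefore $z_k\ge Z-1+(\beta_k+2-Z)=1+\beta_k$. □

In each system below, all state variables other than the scalar $z$ lie in a compact set, and jumps do not change $z$. The mean velocity of $z$ has the sign of $-z$, and the second moment of the simulated velocity is bounded. So [1, Assumption 6.1] holds with a large multiple of $1+z^2$. By [1, Theorem 6.9], adapted solutions complete in the $t$ direction are almost surely bounded.

**Proof of Theorem 3.5.** Let $x=(z,q)$ and

$$C=D=\mathbb R\times\mathbb B,\qquad F(x)=(-\varphi(z),0),\qquad G(x)=\{z\}\times\mathbb B,\qquad\widehat F(x,y,h)=F(x)+(q\cdot y,0),$$

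where $\mathbb B\subset\mathbb R^d$ and $\varphi$ will come from Lemma 7.1. Assumption 3.1 holds with $V=1+z^2$, $a=2zq/(1+z^2)$, $c=2$, and $\kappa=0$.

*The rule in one window.* Cut $I_m$ into blocks of $\ell_m$ indices, the last possibly shorter. The variables $X_B$ are independent, and $R_m\le2\max_BX_B$. By continuity, there is $\Lambda\ge0$ with

$$\Lambda=\sum_B\mathbb E(X_B-\Lambda)_+.$$

Since $\max_BX_B\le\Lambda+\sum_B(X_B-\Lambda)_+$, we have $\mathbb ER_m\le4\Lambda$.

Select the first block with $X_B\ge\Lambda$, if there is one. Let $Y_m$ be its value of $X_B$, or $0$ if no block is selected. Let $\pi$ be the probability of a selection. The event that no block before $B$ is selected is independent of $X_B$ and has probability at least $1-\pi$. Hence

$$\mathbb EY_m\ge\Lambda\pi+(1-\pi)\sum_B\mathbb E(X_B-\Lambda)_+=\Lambda\ge\tfrac14\,\mathbb ER_m.$$

In the selected block, take the lexicographically first interval $J$ with $|S_J|=X_B$. Use jumps to set $q_k=S_J/|S_J|$ for $k\in J$, with $0/0:=0$, and $q_k=0$ elsewhere in the window.

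This takes at most three jumps per window, counting a possible reset at the first index. On a block with first index $s$, the rule uses no noise beyond $y_{s+\ell_m}$ and none from later windows. It therefore defines a solution with foresight $\{\ell_m\}$.

*Escape.* Put $e_{k+1}:=h_{k+1}q_k\cdot y_{k+1}$. The sum of these terms over $I_m$ is $Y_m$, and the $Y_m$ are independent. Both $Y_m$ and the sums over initial segments are at most $X_{I_m}$ in absolute value, and $\sum_m\mathbb EX_{I_m}^2<\infty$ by (5). Since (8) fails, $\sum_m\mathbb EY_m=\infty$.

Lemma 7.1 thus provides $\varphi$ and $Z$. There is no circularity, because the $e_k$ do not depend on $\varphi$. Start from $(z_0,0)$, with $z_0$ so large that $\mathbb P(Z\le z_0)\ge1-\gamma$.

*Unit windows.* Add a timer $\tau\in[0,6]$ with $\dot\tau\in[0,3]$. Allow jumps only when $\tau\ge1$, and let $\tau^+=\tau-1$. The system then enforces an average dwell-time constraint, and $\{0\}\times\mathbb B\times[0,6]$ is its global attractor.

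Start at $\tau=6$, and increase $\tau$ by $\min\{3h,6-\tau\}$ at each flow step. In each window the timer loses at most $3$, and it either gains at least $3$ or reaches $6$. By induction, $\tau\ge3$ on arrival at each window. All the jumps above are therefore allowed. □

**Proof of Theorem 5.2.** Let $x=(z,q)$, $C=\mathbb R\times\mathbb B$, $D=\emptyset$, and

$$F(x)=\Big\{-\varphi(z)-\frac{|q|^2z}{1+z^2}\Big\}\times\mathbb B,\qquad\widehat F(x,y,h)=F(x)+(q\cdot y,0).$$

The global attractor is $\{0\}\times\mathbb B$. Assumption 3.1 holds with $V=1+z^2$, $a=2zq/(1+z^2)$, $c=5$, and $\kappa=1/2$. Along any sample path, the inequality in Lemma 7.1 holds with

$$e_{k+1}:=h_{k+1}\big(q_k\cdot y_{k+1}-|q_k|^2\big).$$

*The rule in one window.* Keep $q=0$ in the finitely many windows with $\eta_m>1/8$. In any other window, put $\eta:=\eta_m$ and $L:=\min\{\ell_m,\lfloor\eta^{-2/3}\rfloor\}$. Place $\lfloor(|I_m|-1)/L\rfloor\asymp1/(\eta L)$ consecutive blocks of length $L$ in $I_m\setminus\{k_m\}$.

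On a block $B=\{s,\dots,s+L-1\}$, define

$$v_k:=\min\{k-s+1,\ s+L-k\},\qquad H_B:=\sum_{k\in B}h_{k+1}v_ky_{k+1},\qquad q_k:=\frac{\theta\eta}{\rho}\,v_k\frac{H_B}{|H_B|},$$

where $\theta\in(0,1/2]$ is chosen below and $0/0:=0$. Put $q_k=0$ outside the blocks.

Then $|q_k|\le\theta\eta L\le1$, and $|q_{k+1}-q_k|\le2\theta\eta/\rho\le h_{k+1}$ for $k\in I_m$. So these values are produced by flow steps. Since $L\le\ell_m$, they define a solution with foresight $\{\ell_m\}$.

*Escape.* Symmetrization, Jensen's inequality, and Khintchine's inequality give $\mathbb E|H_B|\gtrsim\eta L^{3/2}$. The sum of $e_{k+1}$ over $B$ therefore has mean at least

$$c_1\theta\eta^2L^{3/2}-\theta^2\eta^3L^3\ \ge\ (c_1\theta-\theta^2)\,\eta^2L^{3/2}$$

for some $c_1>0$, because $\eta L^{3/2}\le1$. Take $\theta:=\min\{c_1,1\}/2$. The sum $Y_m$ over the window then satisfies $\mathbb EY_m\gtrsim\eta\sqrt L$, and (11) gives $\sum_m\mathbb EY_m=\infty$.

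Different blocks use independent noise, and each block sum has variance $\lesssim\eta^4L^3$. So $\operatorname{Var}Y_m\lesssim\eta^3L^2\le\eta_m$, which is summable by (9).

In an initial segment of a window, the noise terms of each completed block add up to a nonnegative number. By (6), those of an incomplete block add up to at least $-3X_{I_m}$. The terms $-h_{k+1}|q_k|^2$ add up to at least $-(1+\bar h)$. By (5), these lower bounds are almost surely uniform in $m$. Lemma 7.1 applies, and $z_0$ is chosen as before. □

**Remark 7.2 (Continuity alone is not enough).** Fix any step sizes satisfying Assumption 2.1 and any centered scalar noise with finite nonzero variance. Put $\epsilon_0:=0$ and $\epsilon_k:=\min\{h_k,h_{k+1},1\}$ for $k\ge1$. Since $\sum h_k=\infty$, there is a continuous nondecreasing $\chi:[0,1]\to[0,1]$ with $\chi(0)=0$ that vanishes so slowly that $\sum_kh_{k+1}\chi(\epsilon_k)=\infty$.

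Take $C=\mathbb R\times[0,1]$, $D=\emptyset$, and

$$F(z,q)=\{-\varphi(z)\}\times[-1,1],\qquad\widehat F(x,y,h)=F(x)+(\chi(q)y,0).$$

Choose $q_k=\epsilon_k$ when $y_{k+1}>0$, and $q_k=0$ otherwise. This is feasible, since $|q_{k+1}-q_k|\le h_{k+1}$, and it looks one sample ahead. Lemma 7.1, with singleton intervals and $e_{k+1}=h_{k+1}\chi(\epsilon_k)\max\{y_{k+1},0\}$, yields solutions that escape with probability arbitrarily close to one.

Thus, without a quantitative condition such as (4b), no choice of step sizes protects the boundedness theorem of [1] against a single sample of foresight.
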